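# The Exact Regret–Estimation Frontier for Learning Peer Influence from Changing Pools

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that learns peer influence by intervening wants both many adoptions and accurate estimates, and in each round it can act only on the edges that happen to be available. We determine the trade-off between these goals instance by instance. Let $\Phi(B)$ be the mean squared error of the best design with regret $B$, chosen with full knowledge of the influence parameters and the action pools. When pools are drawn independently from an unknown distribution, we give an index algorithm that attains regret $B$ and error $\Phi(B)$ within a factor $1+\varepsilon$, and we prove that no algorithm does better, even locally. The guarantee holds in finite time, for every budget that exceeds the regret of learning by logarithmic factors and can buy polylogarithmic information in every direction. Without stochastic pools, the root mean squared error grows in the worst case by a factor $\Theta(\sqrt{d\log T})$ if the pools are fixed in advance, and by $\tilde\Theta(d)$ if they react to past outcomes. Here $d$ is the feature dimension and $T$ the horizon. The results cover top-$k$ edge selection, nonlinear links, exposure to several neighbors, and multi-hop cascades.

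## 1 Introduction

Showing one user's recommendation to another is both a business decision and an experiment. Strong edges produce adoptions, but a model fitted only on strong edges may be wrong about the rest of the network. A platform therefore needs to know how much accuracy it can obtain for a given number of forgone adoptions.

Faruk, Shahverdikondori and Zheleva [7] posed this question for linear contextual bandits. They showed that regret $T^{2\beta}$ and root mean squared error (RMSE) $T^{-\beta}$ can be achieved together for $\beta\in[1/4,1/2]$, and that these exponents are optimal in the worst case. Their theory requires the same action pool in every round, although pools change in their application. They leave open changing pools, the dependence on the dimension and on the number of interventions, nonlinear models, and interference between neighbors.

We address these questions together. With changing pools, no single pair of exponents describes the trade-off. We therefore compare an algorithm with the error $\Phi(B)$ of the best design of regret $B$ on the instance it actually faces.

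| How pools arise | Best attainable $\mathrm{RMSE}/\sqrt{\Phi(B)}$ | Theorems |
|---|---|---|
| I.i.d. from an unknown law | $1\pm O(\varepsilon)$, instance by instance | 4.1, 5.1 |
| Any sequence fixed in advance | $\Theta(\sqrt{d\log T})$ in the worst case | 4.2, 5.2 |
| Chosen in response to outcomes | $\Omega(d)$ and $O(d\log T)$ in the worst case | 4.2, 5.2 |

**Main idea and highlights.** Our algorithm, FrontierCB, scores an action by the precision it adds, minus a price times its estimated regret.

- We identify the frontier with its leading constant. For top-$k$ selection the result reaches budgets of order $d\sqrt{kT}$ up to logarithms, and polylogarithmic budgets when reward gaps are bounded below.
- We prove a finite-time lower bound for all algorithms. Its prior is wide enough to carry almost no information, yet narrow enough to preserve the regret of every design.
- We determine the cost of non-stochastic pools, up to a constant for fixed sequences and up to a logarithm for adaptive ones.

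## 2 Related Work

Trade-offs between regret and estimation have been studied for unstructured bandits [6, 17], network interference [23], sparse contextual models [4] and combinatorial bandits [21]. Most of these results, like those of [7], concern worst-case rates. A recent paper [24] gives an instance-dependent lower bound on a product of regret and confidence-interval length, and attains the resulting rates in several models. It does not establish attainability for every action space.

The closest work is in optimal design. Metelkina and Pronzato [13] optimize a weighted compromise between information and per-round regret under i.i.d. covariates, and construct allocations that converge to the optimum. Our benchmark is the budgeted form of their program. Convergence of allocation frequencies does not distinguish one sublinear budget from another, and sublinear budgets are our main concern. Greedy selection by the gradient of a design criterion goes back to Wynn [20]. Pronzato [14] combines it with an estimated reward, and Pronzato and Wang [15] apply it to i.i.d. streams. Eghbali et al. [5] study adversarial arrivals with known costs, measuring the gain in a design criterion rather than the remaining error.

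We also borrow optimism and the determinant potential [1], dual prices for budgets [2], data splitting [3], uncertainty-triggered warm-up [7, 16], and likelihood bounds in Hellinger distance [22]. Our lower bound for fixed sequences uses a multiscale construction in the style of [9]. A dimension penalty for estimation from adaptively collected data appears in [11].

## 3 Problem Description

An exposure with feature vector $x\in\mathbb R^d$, $\|x\|\le1$, leads to adoption with probability $\mu(x^\top\theta^*)$, conditionally on the past. The unknown $\theta^*$ lies in a known compact convex set $\Theta$. For some $L\ge2$, we assume $\|\theta\|\le L$ on $\Theta$ and
$$1/L\le\mu\le1-1/L,\qquad 1/L\le\dot\mu\le L,\qquad|\ddot\mu|\le L$$
on an interval containing all values $x^\top\theta$. Identity and logistic links are examples.

An *action* $a$ makes at most $m$ exposures in sequence. Each feature vector, and the decision to stop, is a known function of the earlier outcomes in that round. The agent observes the transcript of outcomes, whose law is $P^a_\theta$. The reward is a known function of the transcript. It lies in $[0,m]$ and has mean $r_\theta(a)$ and variance at most $\sigma^2$ for all $\theta\in\Theta$, where $0<\sigma\le m$.

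In round $t\le T$ the agent picks an action from a finite *pool* $\mathcal A_t$. We assume that any feature vector that can occur in a pool is certain to occur under some action of that pool. This covers three settings.

- **Top-$k$ selection [7].** An action is a set of $k$ available edges, with $m=k$ and $\sigma^2=k/4$.
- **Cumulative exposure.** Each of $k$ recipients sees a chosen set of neighbors, and $x$ is any known function of the recipient and that set. Again $m=k$ and $\sigma^2=k/4$.
- **Independent cascades with edge feedback.** An action is a seed set in a network with $n$ users and edge set $E$, with $m=n+|E|$ and $\sigma=n/2$.

Pools are *stochastic* if they are i.i.d. from an unknown law $P$, and *oblivious* if they form an unknown fixed sequence. They are *adaptive* if nature chooses them using $\theta^*$ and the history. In the last two cases $P$ denotes the empirical law of the $T$ pools.

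**Regret.** Let $\Delta_\theta(a)$ be the best mean reward in the pool of $a$, minus $r_\theta(a)$. Then $\mathrm{Regret}_T$ is the expected sum of $\Delta_{\theta^*}$ over the actions played. We omit the subscript $\theta^*$ throughout.

**RMSE.** Let $\Sigma\succ0$ be the average of $xx^\top$ over the edges of the network, or any other known positive definite matrix. For a final estimate $\hat\theta$, set
$$\mathrm{RMSE}_T^2=\mathbb E\|\hat\theta-\theta^*\|_\Sigma^2 .$$
For the identity link this is the mean squared error of the influence probabilities. For other links it is measured on the link scale. In [7] the root is inside the expectation. Our upper bounds transfer to that version by Jensen's inequality, and our lower bounds concern the version above.

**The benchmark.** With $\omega=\dot\mu^2/(\mu(1-\mu))$, the Fisher information of an action is
$$F_\theta(a)=\mathbb E_\theta\sum_i\omega(x_i^\top\theta)\,x_ix_i^\top ,$$
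where the sum runs over its exposures. A *selection rule* $\rho$ maps each pool to a distribution on its actions. Drawing the pool from $P$ and $a$ from $\rho$, define
$$R_\theta(\rho)=T\,\mathbb E\Delta_\theta(a),\qquad \mathcal V_\theta(B)=\{T\,\mathbb EF_\theta(a):R_\theta(\rho)\le B\},$$
$$\Phi_\theta(B)=\min_{V\in\mathcal V_\theta(B)}\phi(V),\qquad \phi(V)=\operatorname{tr}(\Sigma V^{-1}).$$
The set $\mathcal V_\theta(B)$ is compact and convex, since the attainable information–regret pairs form the expectation of a bounded random polytope. Mixing a rule with a zero-regret rule shows that, for $c\ge1$,
$$\text{each }V\in\mathcal V_\theta(cB)\text{ satisfies }V\preceq cV'\text{ for some }V'\in\mathcal V_\theta(B).\tag{1}$$

**Admissible budgets.** The *gap* of a pool is the difference between its two largest mean rewards. It is $0$ for a tie and $\infty$ for a single action. Define
$$\mathfrak R=\inf_{0<u\le\infty}\Big\{\sigma d\sqrt{T\,P(\mathrm{gap}<u)}+\sigma^2d^2/u\Big\}\ \le\ \sigma d\sqrt T .$$
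Fix $\varepsilon>0$ below a small universal constant. Put $\ell=\log(TdmL/\varepsilon)$ and $D=(dmL\ell/\varepsilon)^C$, where $C$ is a large universal constant. A budget $B\le mT$ is *admissible* if:

- **(A1)** $B\ge C\varepsilon^{-4}\ell^3\,\mathfrak R+D$.
- **(A2)** Some $V^\circ\in\mathcal V(B)$ satisfies $V^\circ\succeq D\,\mathbb I$.

Condition (A1) says that the budget covers the regret of learning. For top-$k$ selection, $\mathfrak R\le d\sqrt{kT}/2$, which is the order of the known regret lower bound [18].

Condition (A2) asks for polylogarithmic information in each direction. If uniform selection has mean information at least $\lambda_0\mathbb I$ per round, then $B\ge mD/\lambda_0$ suffices. The agent knows neither $\mathfrak R$ nor $V^\circ$. In the theorems and proofs, $O(\cdot)$ and $\Omega(\cdot)$ hide only universal constants.

**Problem 1.** Given an admissible budget $B$, minimize $\mathrm{RMSE}_T$ subject to $\mathrm{Regret}_T\le B$.

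## 4 Estimation-Regret Trade-Off

An algorithm that guesses $\theta^*$ is perfect at that one parameter, so a lower bound must involve a neighborhood. The first theorem shows that no algorithm beats $\Phi$ throughout a small one. All proofs are in Appendix A.

**Theorem 4.1 (The frontier).** *Let the pools be stochastic or oblivious, and reveal their law or their sequence to the agent. Suppose $B$ is admissible and $\Theta$ contains the ball of radius $1/L$ around $\theta^*$. There is a neighborhood $\mathcal N$ of $\theta^*$, of diameter $O(\sqrt{d/(\varepsilon D)})$, on which $\Phi_\theta(B)=(1\pm O(\varepsilon))\Phi(B)$. Any algorithm with regret at most $B$ throughout $\mathcal N$ satisfies, at some $\theta\in\mathcal N$,*
$$\mathrm{RMSE}_T^2\ge(1-O(\varepsilon))\,\Phi_\theta(B).$$

With non-stochastic pools, the agent cannot tell which directions will later become cheap to explore. Adaptive pools can also withhold the very direction in which its estimate is wrong.

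**Theorem 4.2 (The cost of non-stochastic pools).** *Let $d\ge3$, let $T$ exceed a sufficiently large polynomial in $d/\varepsilon$, and let $B=T^{2/3}$. There are two families of top-$1$ instances, with identity link, $L=10$ and $B$ admissible, with the following properties.*

1. *The first has oblivious pools. Any algorithm with regret at most $2B$ on it has $\mathrm{RMSE}_T^2\ge\Omega(d\log T)\,\Phi(B)$ on some member.*
2. *The second has adaptive pools. Any algorithm with regret at most $2B$ on it has $\mathrm{RMSE}_T^2\ge\Omega(d^2)\,\mathbb E\Phi(B)$ on some member.*

## 5 Frontier Contextual Bandit Framework

FrontierCB has *probe*, *pilot* and *held-out* rounds. Its decisions never use the outcomes of held-out rounds. Let $\hat\theta_t$ maximize over $\Theta$ the likelihood of the probe and pilot rounds before $t$. With $C_0$ the universal constant of Lemma A.3, set
$$\beta_T=C_0d\ell,\qquad\gamma=\varepsilon^2/\beta_T,\qquad\kappa=\gamma/(5mL^2).$$

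### 5.1 Uncertainty-guided Probing

Let $x_s$ be the vector probed in round $s$, and put
$$H_t=\frac1{2L^2\beta_T}\Big(\mathbb I+\sum_{\text{probe }s<t}x_sx_s^\top\Big).$$
Round $t$ is a probe if some feature vector $x$ of $\mathcal A_t$ has $\|x\|_{H_t^{-1}}>\kappa$. The agent then sets $x_t=x$ and plays an action certain to expose it. All other rounds are called *regular*.

### 5.2 Price-guided Selection

In a regular round, write $M_t(a)=F_{\hat\theta_t}(a)$, and let $M_t$ be its value at the action played. Define
$$G_t=H_t+\sum_{\text{pilot }s<t}M_s,\qquad V_t=H_t+\sum_{\text{held-out }s<t}M_s,$$
$$q_t(a)=\operatorname{tr}(G_t^{-1}M_t(a)),\qquad w_t(a)=6\sigma\sqrt{\beta_Tq_t(a)},\qquad U_t(a)=r_{\hat\theta_t}(a)+w_t(a).$$
Let $\bar a_t$ maximize $U_t$. An action has *cost* $c_t(a)=U_t(\bar a_t)-U_t(a)$ and *gain* $g_t(a)=\operatorname{tr}(\nabla_tM_t(a))$. The agent computes
$$a_t\in\arg\max_{a\in\mathcal A_t}\ \{g_t(a)-\lambda_tc_t(a)\}.\tag{2}$$
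Write $g_t=g_t(a_t)$ and $c_t=c_t(a_t)$, and set both to zero in probe rounds. The matrix $\nabla_t$ and the price $\lambda_t$ depend on the mode.

- **Stochastic mode.** Take $\nabla_t=V_t^{-1}\Sigma V_t^{-1}/\phi(V_t)^2$, the gradient of the precision $\psi=1/\phi$. With $\eta=\ell/(\varepsilon B)$, set $\lambda_1=\varepsilon\eta\,\psi(V_1)$ and, after every round,
$$\lambda_{t+1}=\lambda_t\big(1+\eta(c_t-B/T)\big).$$
- **Robust mode.** Take $\nabla_t=V_t^{-1}$ and $\lambda_t=C_1d\ell/B$, for a large universal $C_1$.

### 5.3 The FrontierCB Algorithm

In each round, the agent probes if Section 5.1 requires it. Otherwise it does one of the following:

1. With probability $\varepsilon$, it plays $\bar a_t$ as a pilot round.
2. With probability $\varepsilon$, it plays $a_t$ as a pilot round.
3. With probability $1-2\varepsilon$, it plays $a_t$ as a held-out round.

Let $s_t$ be the gradient at $\hat\theta_t$ of the log-likelihood of round $t$. The output is the projection onto $\Theta$, in the $\Sigma$-norm, of
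$$\tilde\theta=V_{T+1}^{-1}\Big(H_{T+1}\hat\theta_{T+1}+\sum_{\text{held-out }t}(M_t\hat\theta_t+s_t)\Big).$$
For adaptive pools, the output is instead the maximum likelihood estimate from all rounds.

**Computation.** The proofs allow any smaller width $w_t$ that still bounds the error of $r_{\hat\theta_t}$. For top-$k$ selection with the identity link, one can use $3\sqrt{\beta_T}\sum_{x\in a}\|x\|_{G_t^{-1}}$, by (5) below and $\omega\ge4$. Both maximizations then reduce to sorting edge scores, and the log-likelihood is concave. For cascades, we assume exact evaluation and maximization and claim no efficient implementation.

**Theorem 5.1 (Achievability of the frontier).** *For stochastic pools and admissible $B$, the stochastic mode satisfies*
$$\mathrm{Regret}_T\le(1+O(\varepsilon))B,\qquad\mathrm{RMSE}_T^2\le(1+O(\varepsilon))\,\Phi(B).$$

**Theorem 5.2 (Non-stochastic pools).** *If $B$ is almost surely admissible, the robust mode satisfies $\mathrm{Regret}_T\le(1+O(\varepsilon))B$ and*
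$$\mathrm{RMSE}_T^2\le\begin{cases}O(d\ell)\,\Phi(B)&\text{for oblivious pools,}\\ O(d^2\ell^2)\,\mathbb E\Phi(B)&\text{for adaptive pools.}\end{cases}$$

The regret bounds use only (A1). By (1), running with a slightly smaller admissible budget makes the regret at most $B$ and changes the error bound by a factor $1+O(\varepsilon)$.

**Proof Sketch.** Probing makes the model nearly linear and each round's information small relative to $V_t$. Since $\psi$ is concave and homogeneous, the optimal rule has expected gain about $1/(T\Phi(B))$ or more per round, whatever $V_t$ is. The choice (2) matches this gain up to priced costs, and those costs telescope under the price update. Finally, held-out outcomes are independent given the design, so the estimator's error is essentially $\phi(V_{T+1})$.

## 6 Examples

**Finitely many pools.** Fix a law supported on finitely many pools, each with a unique best action, whose features span $\mathbb R^d$. For large $T$, every budget from a suitable power of $\log T$ up to $mT$ is admissible. For $B=o(T)$,
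$$B\,\Phi(B)\to c^*=\inf\Big\{\phi\Big(\sum_an_aF(a)\Big):n_a\ge0,\ \sum_an_a\Delta(a)\le1\Big\},$$
where $a$ ranges over pool–action pairs. Indeed, the expected counts of any rule with regret at most $B$, divided by $B$, are feasible. Conversely, any fixed feasible counts, multiplied by $B$, can be played once $B/T$ is small.

Thus $c^*$ is the exact constant in the trade-off of [7], and for such instances the trade-off extends to all $0<\beta<1/2$. With $k=1$, the identity link, and a single pool of $d$ edges with coordinate features and probabilities $p_i$,
$$c^*=\frac1d\Big(\sum_i\sqrt{p_i(1-p_i)\Delta_i}\Big)^2 .$$

**Near ties.** Take the identity link, $k=1$ and $\theta^*=(\frac12,\frac12)$. Let the pool be $\{e_1,(1-Z)e_2\}$, where $\Pr(Z\le z)=(2z)^\alpha$ on $[0,\frac12]$. Playing the second edge in a fraction $p$ of rounds costs at least order $Tp^{1+1/\alpha}$, and thresholding $Z$ attains this. Hence
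$$\Phi(B)\asymp T^{-1/(1+\alpha)}B^{-\alpha/(1+\alpha)},\qquad\mathfrak R\asymp T^{1/(2+\alpha)} .$$
For $\alpha=1$ and regret $\sqrt T$, the optimal RMSE is $T^{-3/8}$ rather than $T^{-1/4}$.

**Cascades.** The smallest budget allowed by (A1) gives regret $\tilde O(dn\sqrt T)+D$, up to a constant, on any graph. The general-graph bounds of [19] and [12] are $\tilde O(dn|E|\sqrt T)$ and $\tilde O(dn\sqrt{|E|T})$. Those papers, however, need only an approximation oracle and allow probabilities $0$ and $1$.

## 7 Conclusion and Future Work

With stochastic pools, the frontier between regret and estimation error is the value of one design program, and an index algorithm attains it. Oblivious and adaptive pools multiply the worst-case RMSE by about $\sqrt d$ and $d$.

We have not optimized the polynomial $D$, and we do not describe budgets that violate (A1) or (A2). A logarithmic gap remains for adaptive pools. Efficient algorithms for cascades, and partially observed transcripts, are further open problems.

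## A Omitted Proofs

Put $\delta=\varepsilon/(TmL^6)$, so that $\log(1/\delta)=O(\ell)$. The constant $C$ is chosen last. Thus $D$, and hence $B$, exceeds each fixed polynomial in $dmL\ell/\varepsilon$ that appears below. Since $\omega\le L^4$, we always have $F_\theta(a)\preceq mL^4\mathbb I$.

### A.1 Auxiliary Results

**Lemma A.1.** *Let $Z_t\in[0,z]$ be adapted, with conditional means $\bar Z_t$, and let $0<\tau\le1$. With probability at least $1-2\delta$,*
$$\Big|\sum_tZ_t-\sum_t\bar Z_t\Big|\le\tau\sum_t\bar Z_t+\frac z\tau\log\frac1\delta .$$

*Proof.* Since $e^y\le1+y+y^2$ for $|y|\le1$, the conditional mean of $e^{\pm\tau Z_t/z}$ is at most $e^{(\pm\tau+\tau^2)\bar Z_t/z}$. Apply Markov's inequality to the two resulting supermartingales. ∎

Write $h_a^2(\theta,\theta')=\sum\big(\sqrt{P^a_\theta}-\sqrt{P^a_{\theta'}}\big)^2$, summed over transcripts. With $y_i$ the outcomes, the score is
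$$s_\theta=\nabla\log P^a_\theta=\sum_i\frac{\dot\mu}{\mu(1-\mu)}\,(y_i-\mu)\,x_i,$$
where the functions are evaluated at $x_i^\top\theta$. Under $P_\theta^a$ it is a sum of martingale differences, with mean zero and covariance $F_\theta(a)$.

**Lemma A.2.** *Let $\theta,\theta'\in\Theta$ and $v=\theta-\theta'$. Suppose $|x^\top v|\le\kappa$ for every $x$ that can occur under $a$. With $M=F_{\theta'}(a)$:*

1. *$e^{-\gamma}M\preceq F_\theta(a)\preceq e^\gamma M$.*
2. *$|r_\theta(a)-r_{\theta'}(a)|\le2\sigma\|v\|_M$.*
3. *$\mathbb E_\theta s_{\theta'}=Kv$ for a symmetric $K$ with $e^{-\gamma}M\preceq K\preceq e^\gamma M$, and $\mathbb E_\theta s_{\theta'}s_{\theta'}^\top\preceq e^\gamma M$.*
4. *$\|v\|_M^2\le6h_a^2(\theta,\theta')$.*

*Proof.* The logarithms of $\mu$, $1-\mu$ and $\dot\mu$ are $L^2$-Lipschitz. Along the segment from $\theta'$ to $\theta$, transcript probabilities therefore change by a factor of at most $e^{\gamma/5}$, and $\omega$ by at most $e^{4\gamma/5}$. This proves part 1 along the whole segment.

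The derivative of the mean reward along the segment is the covariance of the reward with $v^\top s$. Cauchy–Schwarz gives part 2.

For part 3, condition on the past of each exposure and apply the mean value theorem. This gives $\mathbb E_\theta s_{\theta'}=Kv$ with
$$K=\mathbb E_\theta\sum_i\omega(x_i^\top\theta')\frac{\dot\mu(z_i)}{\dot\mu(x_i^\top\theta')}x_ix_i^\top,$$
where $z_i$ lies between $x_i^\top\theta'$ and $x_i^\top\theta$. Both matrix bounds follow from the ratio bounds above.

For part 4, let $f=v^\top s_{\theta'}$. By part 3 and Cauchy–Schwarz,
$$e^{-2\gamma}\|v\|_M^4\le(\mathbb E_\theta f-\mathbb E_{\theta'}f)^2\le2h_a^2\,(\mathbb E_\theta f^2+\mathbb E_{\theta'}f^2)\le2(1+e^\gamma)h_a^2\|v\|_M^2 .$$
Now use $\gamma\le1/10$. ∎

**Lemma A.3.** *Select a set of rounds, each before its outcomes are seen. For a universal $C_0\ge4$, the following holds with probability at least $1-\delta$ for all $t$. Every maximizer $\hat\theta$ of the likelihood of the selected rounds before $t$ satisfies $\sum h_a^2(\hat\theta,\theta^*)\le\beta_T$, where the sum is over the actions played in those rounds.*

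*Proof.* Take a $1/(TmL^2)$-net of $\Theta$ of size $e^{O(d\ell)}$. For each net point $\theta$, the product over selected rounds of $(P^a_\theta/P^a_{\theta^*})^{1/2}e^{h_a^2(\theta,\theta^*)/2}$ is a supermartingale. Ville's inequality and a union bound give, for all net points and times,
$$\sum h_a^2(\theta,\theta^*)\le O(d\ell)+\sum\log(P^a_{\theta^*}/P^a_\theta).$$
At the net point nearest $\hat\theta$, each round's log-likelihood is within $1/T$ of its value at $\hat\theta$. So the last sum is at most $1$, and $h_a^2(\theta,\hat\theta)\le T^{-2}$. The triangle inequality for $h_a$ finishes the proof. ∎

**Lemma A.4.** *Let $V,W\succ0$ and $\nabla=V^{-1}\Sigma V^{-1}/\phi(V)^2$. Then $\operatorname{tr}(\nabla W)\ge\psi(W)$. If $0\preceq M\preceq\tau V$, then*
$$\operatorname{tr}(\nabla M)\le\tau\psi(V),\qquad\psi(V+M)-\psi(V)\ge\frac{\operatorname{tr}(\nabla M)}{1+\tau}.$$

*Proof.* The first claim is Cauchy–Schwarz for $W^{-1/2}\Sigma^{1/2}$ and $W^{1/2}V^{-1}\Sigma^{1/2}$. The second follows from $\operatorname{tr}(\nabla V)=\psi(V)$. For the third, combine
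$$(V+M)^{-1}\preceq V^{-1}-\frac{V^{-1}MV^{-1}}{1+\tau}$$
with $\psi(V+M)-\psi(V)\ge(\phi(V)-\phi(V+M))/\phi(V)^2$. ∎

**The van Trees inequality [8].** Let $Z$ have independent coordinates with density $\cos^2(z/2)/\pi$ on $[-\pi,\pi]$. Each coordinate has Fisher information $1$. Let $\theta=\theta_0+J^{-1/2}Z$ with $J\succ0$, and suppose the data have a smooth positive likelihood with Fisher information $\mathcal I(\theta)$. Then every estimator satisfies
$$\mathbb E(\hat\theta-\theta)(\hat\theta-\theta)^\top\succeq(J+\mathbb E\,\mathcal I(\theta))^{-1}.$$

This applies to stochastic and oblivious pools, because the history takes finitely many values given the pools and the agent's random seed. The round scores are martingale differences, so $\mathcal I(\theta)$ is the expected sum of $F_\theta(a)$ over the actions played.

### A.2 Proof of Theorem 4.1

**The neighborhood.** Let $V^\dagger$ maximize the determinant on $\mathcal V(B)$. It is nonsingular by (A2). As in [10], first-order optimality gives $\operatorname{tr}((V^\dagger)^{-1}V)\le d$, and hence $V\preceq dV^\dagger$, for all $V\in\mathcal V(B)$. Set
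$$J=\varepsilon(V^\dagger+V^\circ)/2,\qquad\mathcal N=\theta^*+J^{-1/2}[-\pi,\pi]^d .$$
For $\theta=\theta^*+v\in\mathcal N$ we have $\|v\|_J^2\le\pi^2d$. Thus $\|v\|^2\le2\pi^2d/(\varepsilon D)\le\kappa^2$. So $\mathcal N\subseteq\Theta$, and Lemma A.2 applies to every action. By (1), for $c\ge1$,
$$\|v\|_V^2=O(cd^2/\varepsilon)\quad\text{for all }V\in\mathcal V(cB).\tag{3}$$

**Regret is stable on $\mathcal N$.** Let $a^*$ be a $\theta^*$-optimal action of the pool, and put
$$f(a)=\big(r_\theta(a)-r(a)\big)-\big(r_\theta(a^*)-r(a^*)\big).$$
Fix a rule $\rho$ and let $c=1+R(\rho)/B$. Apply Lemma A.2(2) and (3) to $\rho$ and to the rule that plays $a^*$. This gives $T\,\mathbb Ef(a)^2=O(c\sigma^2d^2/\varepsilon)$.

Choose $u$ attaining $\mathfrak R$ within a factor $2$. On pools with gap at least $u$, either $a=a^*$ and $f(a)=0$, or $\Delta(a)\ge u$. In both cases $|f(a)|\le\varepsilon\Delta(a)+f(a)^2/(\varepsilon u)$. Using Cauchy–Schwarz on the remaining pools, and then (A1),
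$$T\,\mathbb E|f(a)|\le\varepsilon R(\rho)+O(c\,\varepsilon^{-2}\mathfrak R)=O(\varepsilon)(R(\rho)+B).\tag{4}$$
Now observe that
$$\Delta_\theta(a)=\Delta(a)-f(a)+\max_{a'}\{f(a')-\Delta(a')\}.$$
The maximum is nonnegative. Applying (4) to the rule that selects its maximizer shows that $T$ times its mean is $O(\varepsilon B)$. Therefore, for every rule,
$$|R_\theta(\rho)-R(\rho)|=O(\varepsilon)(R(\rho)+B).$$
By Lemma A.2(1) and (1), each matrix of $\mathcal V_\theta(B)$ is then dominated by $1+O(\varepsilon)$ times a matrix of $\mathcal V(B)$, and conversely. This proves the claim about $\Phi_\theta$.

**The error bound.** For a given algorithm and $\theta\in\mathcal N$, consider the law of its action in a uniformly random round, conditional on that round's pool. This is a selection rule with regret at most $B$ under $\theta$. Hence $\mathcal I(\theta)\in\mathcal V_\theta(B)$.

Also $J/\varepsilon\in\mathcal V(B)$. By the preceding domination and convexity, $J+\mathbb E\mathcal I(\theta)\preceq(1+O(\varepsilon))V$ for some $V\in\mathcal V(B)$. The van Trees inequality bounds the prior mean of $\mathrm{RMSE}_T^2$ below by $(1-O(\varepsilon))\Phi(B)$. ∎

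### A.3 Proof of Theorem 4.2

**Construction.** Let $d_0=d-1$, use the basis $e_0,\dots,e_{d_0}$, and identify $e_0^\perp$ with $\mathbb R^{d_0}$. Let $\Theta$ be the ball of radius $1/5$ around $e_0$. We use parameters $\theta=e_0+\vartheta$ with $\vartheta\in\mathbb R^{d_0}$.

For each nonzero $z\in\{0,\pm1\}^{d_0}$, fix an orthonormal basis $\mathcal B_z=\mathcal B_{-z}$ of $z^\perp\subset\mathbb R^{d_0}$. Let $\mathcal U$ be the closure, under signed coordinate permutations, of these bases and the vectors $z/\|z\|$. The edge features are
$$x_u=\frac{e_0+u}2\quad(u\in\mathcal U),\qquad x^{(j)}=\Big(\frac12+2^{-j}\Big)e_0\quad(2\le j\le\bar j),$$
where $\bar j=\lfloor\frac1{10}\log_2T\rfloor$. All probabilities lie in $[0.1,0.9]$ on $\Theta$.

Duplicate the $x_u$ equally, so that they form at least half of the edges. By symmetry, $\Sigma$ is then within constant factors of a multiple of $\operatorname{diag}(d_0,\mathbb I)$. We may therefore take $\Sigma=\operatorname{diag}(d_0,\mathbb I)$.

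Let $\mathcal P_j$ be the pool consisting of $x^{(j)}$ and all the $x_u$. If $\|\vartheta\|\le2^{-j}$, playing any $x_u$ in it has regret between $2^{-j-1}$ and $2^{-j+1}$.

A *$z$-tail* fills the remaining rounds, at least $T/2$ of them, with single-edge pools that cycle through $x_{\pm u}$ for $u\in\mathcal B_z$. Its outcomes do not depend on the component of $\vartheta$ along $z$. It supplies information $\Omega(T)$ along $e_0$ and $\Omega(T/d_0)$ on $z^\perp$.

Suppose $\mathcal P_j$ occurs at least $2^jB$ times before a $z$-tail. Playing each of $x_{\pm z/\|z\|}$ an expected $2^{j-2}B$ times costs at most $B$ and adds information $\Omega(2^jB)$ along $z$. Since $2^jB\le T^{0.77}$, the budget is admissible for large $T$, and
$$\Phi(B)=O(d_0^2/T+2^{-j}/B)=O(2^{-j}/B).\tag{$*$}$$

**Oblivious pools.** Sequence $(i,j)$ has one block of $\lfloor T/(2\bar j)\rfloor$ copies of each of $\mathcal P_2,\dots,\mathcal P_j$, in that order, followed by an $e_i$-tail. Use the prior $\vartheta=rZ$, with $Z$ as in the van Trees inequality and $r=2^{-\bar j}/(\pi\sqrt{d_0})$.

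Let $n_{ij}$ be the expected sum of $u_i^2$ over plays of edges $x_u$ in block $j$, averaged over the prior. It is the same for all sequences containing that block. The regret bound on a sequence with all blocks gives $\sum_{i,j}2^{-j-1}n_{ij}\le2B$. Hence
$$\sum_{i,j}2^{-j}\sum_{j'\le j}n_{ij'}\le8B .$$
So some pair $(i,j)$ has $\sum_{j'\le j}n_{ij'}=O(2^jB/(d_0\bar j))$. On sequence $(i,j)$, the same bound holds for the mean Fisher information about $\vartheta_i$. The prior information $r^{-2}=O(d_0T^{1/5})$ is smaller.

Apply the one-dimensional van Trees inequality conditionally on the other coordinates, and then Jensen's inequality. This gives
$$\mathbb E(\hat\vartheta_i-\vartheta_i)^2=\Omega(d_0\bar j\,2^{-j}/B).$$
Comparison with $(*)$ proves part 1.

**Adaptive pools.** In this family, nature offers $\mathcal P_2$ for $\lfloor T/2\rfloor$ rounds and then a tail of its choice. Let $\vartheta=r\zeta$, with $\zeta$ uniform on $\{\pm1\}^{d_0}$ and $r^2=d_0/(200B)$. For large $T$ we have $\|\vartheta\|\le1/10$.

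The algorithm plays edges $x_u$ at most $16B$ times in expectation in the first half. If $\zeta_i$ is flipped, each such play contributes at most $5r^2u_i^2$ to the Kullback–Leibler divergence. Averaged over $i$, the divergence between the first-half histories is thus at most $80r^2B/d_0\le1/2$. By Pinsker's inequality, their average total variation distance is at most $1/2$. Any guess of $\zeta$ from this history therefore errs in at least $d_0/4$ coordinates in expectation.

Nature draws $\zeta'$ independently from the posterior of $\zeta$ given the first-half history. This is one such guess. It then offers the $z$-tail with $z=(\zeta-\zeta')/2$, or with $z=e_1$ if $\zeta=\zeta'$.

The pair $(\zeta,\zeta')$ is exchangeable given the first half. Exchanging it changes neither the tail nor the law of the tail's outcomes. Consequently,
$$\mathbb E\|\hat\vartheta-r\zeta\|^2=\mathbb E\|\hat\vartheta-r\zeta'\|^2\ge\frac{r^2}4\,\mathbb E\|\zeta-\zeta'\|^2\ge\frac{r^2d_0}4=\frac{d_0^2}{800B}.$$
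Since $(*)$ holds with $j=2$ on every realization, part 2 follows. ∎

### A.4 Properties Shared by Both Modes

The *good event* is the event that Lemma A.3 holds for the probe and pilot rounds, together with each application of Lemma A.1 below. It has probability $1-O(\delta)$.

Its complement adds $O(\delta mT)=O(\varepsilon)$ to the regret. It adds $O(\delta L^2\operatorname{tr}\Sigma)=O(\varepsilon)\Phi(B)$ to the squared error, because $\Phi(B)\ge\operatorname{tr}\Sigma/(TmL^4)$ always. We therefore work on the good event.

**Step 1: deterministic bounds.** Each probe multiplies $\det H_t$ by at least $1+\kappa^2/(2L^2\beta_T)$. So the number of probes is at most
$$N=4L^2\beta_Td\log(1+T)/\kappa^2,$$
which is bounded by a fixed polynomial in $dmL\ell/\varepsilon$.

In a regular round, every $a\in\mathcal A_t$ and $\theta\in\Theta$ satisfy
$$\operatorname{tr}(H_t^{-1}F_\theta(a))\le mL^4\kappa^2\le\gamma^2 .$$
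It follows that $F_\theta(a)\preceq\gamma^2V_t$, $w_t(a)\le m$ and $0\le c_t(a)\le2m$.

The matrices $G_t$ and $V_t$ are nondecreasing and lie between $\mathbb I/(2L^2\beta_T)$ and $2TmL^4\mathbb I$. If $X\succeq0$ and $\operatorname{tr}X\le1$, then $\operatorname{tr}X\le2\log\det(\mathbb I+X)$. Telescoping gives
$$\sum_{\text{pilot}}\operatorname{tr}(G_t^{-1}M_t)=O(d\ell),\qquad\sum_{\text{held-out}}\operatorname{tr}(V_t^{-1}M_t)=O(d\ell).$$

**Step 2: confidence.** Put $v_t=\theta^*-\hat\theta_t$. In a probe of $x$, the first outcome at $x$ is Bernoulli with mean $\mu(x^\top\theta)$ under $P_\theta^a$. Total variation distance is at most $h_a$, so $|x^\top v_t|\le Lh_a(\hat\theta_t,\theta^*)$. Lemma A.3 and $\|v_t\|\le2L$ now give $\|v_t\|_{H_t}\le1$.

Thus $|x^\top v_t|\le\kappa$ for all feature vectors of all regular rounds $s\le t$. Parts 1 and 4 of Lemma A.2 give $\|v_t\|_{M_s}^2\le7h_a^2(\hat\theta_t,\theta^*)$, where $a$ is the action played in round $s$. Summing over pilot rounds, and then using part 2,
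$$\|v_t\|_{G_t}^2\le9\beta_T,\qquad\|v_t\|^2_{M_t(a)}\le9\beta_Tq_t(a),\qquad|r_{\hat\theta_t}(a)-r(a)|\le w_t(a).\tag{5}$$

Given the history and a regular pool, the round's contribution to the pilot sum in Step 1 has mean $\varepsilon(q_t(\bar a_t)+q_t(a_t))$. Lemma A.1 with $\tau=1/2$ gives
$$\sum_{\text{regular}}\big(q_t(\bar a_t)+q_t(a_t)\big)=O(d\ell/\varepsilon).\tag{6}$$

**Step 3: costs track regret.** In a regular round, (5) implies, for every $a$,
$$c_t(a)\le\Delta(a)+2w_t(\bar a_t),\qquad\Delta(a)\le c_t(a)+2w_t(a).$$
Let $b_t=2w_t(\bar a_t)+2w_t(a_t)$ and $\xi_t=b_t\mathbf 1\{b_t>\varepsilon\,\mathrm{gap}(\mathcal A_t)\}$. Set both to zero in probe rounds. We claim that, in regular rounds,
$$c_t(a)\le(1+\varepsilon)\Delta(a)+\xi_t\ \text{ for all }a,\qquad(1-\varepsilon)\Delta(a)\le c_t(a)+\xi_t\ \text{ for }a\in\{a_t,\bar a_t\}.\tag{7}$$
This is immediate if $\xi_t=b_t$. Otherwise $\Delta(\bar a_t)\le b_t<\mathrm{gap}(\mathcal A_t)$, so $\bar a_t$ is the unique best action, and its cost and regret both vanish. Every other action has $b_t\le\varepsilon\Delta(a)$, which proves (7).

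By (6), $\sum_t b_t^2\le W$ for some $W=O(\sigma^2d^2\ell^2/\varepsilon)$. Choose $u$ attaining $\mathfrak R$ within a factor $2$. At most $2TP(\mathrm{gap}<u)+O(\ell)$ pools have gap below $u$. This holds by Lemma A.1 for stochastic pools, and by definition otherwise. On all other pools, $\xi_t\le b_t^2/(\varepsilon u)$. By Cauchy–Schwarz and (A1),
$$\sum_t\xi_t\le\sqrt{W\big(2TP(\mathrm{gap}<u)+O(\ell)\big)}+\frac W{\varepsilon u}\le\frac{\varepsilon^2B}\ell .\tag{8}$$
Probes cost at most $mN\le\varepsilon B$. By (7) and (8), the total regret of the actions played is at most
$$(1+O(\varepsilon))\sum_tc_t+O(\varepsilon B).\tag{9}$$

Finally, (2), (7) and Lemma A.2(1) give, for every action in a regular round,
$$g_t-\lambda_tc_t\ge e^{-\gamma}\operatorname{tr}(\nabla_tF(a))-\lambda_t\big((1+\varepsilon)\Delta(a)+\xi_t\big).\tag{10}$$
Comparing $a_t$ with $\bar a_t$ in (2) also gives $\lambda_tc_t\le g_t$.

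**Step 4: the estimator.** Let the pools be stochastic or oblivious. Let $\mathcal G$ be generated by the pools, the agent's coins, the probe and pilot transcripts, and the auxiliary draws of Section A.5. The good event and all decisions are $\mathcal G$-measurable. The held-out transcripts can be generated from a separate source of randomness. Given $\mathcal G$, they are therefore independent, with laws $P^{a_t}_{\theta^*}$.

Write $V=V_{T+1}$ and $H=H_{T+1}$. Let $K_t$ be the matrix of Lemma A.2(3) for $\theta=\theta^*$, $\theta'=\hat\theta_t$ and $a=a_t$. Then $V(\tilde\theta-\theta^*)=z+z'$, where
$$z=-Hv_{T+1}+\sum_{\text{held-out}}(s_t-K_tv_t),\qquad z'=\sum_{\text{held-out}}(K_t-M_t)v_t .$$
The terms $s_t-K_tv_t$ are conditionally independent and centered, and $\|v_{T+1}\|_H\le1$. So
$$\mathbb E[zz^\top\mid\mathcal G]\preceq H+e^\gamma\sum_{\text{held-out}}M_t\preceq e^\gamma V .$$
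Also $-2\gamma M_t\preceq K_t-M_t\preceq2\gamma M_t$. Cauchy–Schwarz, (5) and (6) give
$$\|z'\|_{V^{-1}}^2\le4\gamma^2\sum_{\text{held-out}}\|v_t\|_{M_t}^2=O(\gamma^2\beta_T^2/\varepsilon)=O(\varepsilon^3).$$
We have $\|V^{-1}z'\|_\Sigma^2\le\phi(V)\|z'\|^2_{V^{-1}}$, and projection cannot increase the error. By Minkowski's inequality, the output $\hat\theta$ satisfies
$$\mathbb E\big[\|\hat\theta-\theta^*\|_\Sigma^2\mid\mathcal G\big]\le(1+O(\varepsilon))\,\phi(V_{T+1}).\tag{11}$$

**The comparator.** Let $V^*$ attain $\Phi(B)$. In both remaining proofs, $\rho$ is a rule with regret at most $B$ and information
$$(1-\varepsilon)V^*+\varepsilon V^\circ\ \succeq\ (1-\varepsilon)V^*+\varepsilon D\,\mathbb I .$$

### A.5 Proof of Theorem 5.1

Put $\Gamma=\sum_tg_t$ and $\Lambda=\sum_t\lambda_tc_t\le\Gamma$. Since $|\eta(c_t-B/T)|\le2m\eta\le\varepsilon$, all prices are positive. Summing the price update gives
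$$\max_{t\le T+1}\lambda_t\le\lambda_1+\eta\Gamma,\qquad\frac BT\sum_{t\le T}\lambda_t\le\Lambda+\frac{\lambda_1}\eta .\tag{12}$$

**Regret.** Lemma A.4 gives $\Gamma\le T\psi(V_{T+1})$. With (12) and the eigenvalue bounds of Step 1, this yields $\log(\lambda_{T+1}/\lambda_1)=O(\ell)$. Using $\log(1+y)\ge y-\varepsilon|y|$ for $|y|\le\varepsilon$, we get
$$\eta\Big((1-\varepsilon)\sum_tc_t-(1+\varepsilon)B\Big)\le O(\ell).$$
Hence $\sum_tc_t\le(1+O(\varepsilon))B$, and (9) proves the regret bound.

**Error.** Let $\psi^*=1/\Phi(B)$. By (11), it suffices to show $\psi(V_{T+1})\ge(1-O(\varepsilon))\psi^*$. For the analysis, draw $a_t'$ from $\rho(\mathcal A_t)$ in each round, and put
$$Y_t=\mathbf 1\{t\text{ regular}\}\operatorname{tr}(\nabla_tF(a'_t)).$$
Let $\bar Y_t$ be its mean, and $p_t$ the probability of a probe, given the history before $\mathcal A_t$ is drawn. Both $\nabla_t$ and $\lambda_t$ are determined by that history.

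Lemma A.1 gives $\sum_tp_t\le2N+O(\ell)$. By the choice of $D$, all but $\varepsilon T$ rounds therefore have $p_tmL^4\le\varepsilon D/T$. In such a round, the conditional mean of $\mathbf 1\{t\text{ regular}\}F(a_t')$ dominates $(1-\varepsilon)V^*/T$. Lemma A.4 then gives $\bar Y_t\ge(1-\varepsilon)\psi^*/T$. Thus
$$\sum_t\bar Y_t\ge(1-2\varepsilon)\psi^* .$$

Apply Lemma A.1 with $\tau=\varepsilon$ to the three sequences
$$g_t\mathbf 1\{t\text{ held-out},\ \psi(V_t)\le\psi^*\},\qquad Y_t\mathbf 1\{\psi(V_t)\le\psi^*\},\qquad\lambda_t\Delta(a'_t)\mathbf 1\{\lambda_t\le3\eta\psi^*\}.$$
For the first, condition on the current pool as well as the history. The first two are bounded by $\gamma^2\psi^*$, by Lemma A.4, and the third by $3m\eta\psi^*$. Each additive error in Lemma A.1 is therefore $O(\varepsilon\psi^*)$.

If $\psi(V_{T+1})\ge\psi^*$, we are done. Otherwise $\psi(V_t)\le\psi^*$ for all $t$. Lemma A.4 and the first sequence give
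$$\psi(V_{T+1})\ge\frac1{1+\gamma^2}\sum_{\text{held-out}}g_t\ge(1-O(\varepsilon))\Gamma-O(\varepsilon\psi^*).\tag{13}$$
In particular $\Lambda\le\Gamma\le2\psi^*$. Since $\lambda_1\le\varepsilon\eta\psi^*$, (12) gives $\lambda_t\le3\eta\psi^*$ for all $t$. None of the truncations is then active.

The conditional mean of $\Delta(a'_t)$ is at most $B/T$. The other two sequences, together with (12) and (8), now give
$$\sum_tY_t\ge(1-O(\varepsilon))\psi^*,\qquad\sum_t\lambda_t\Delta(a'_t)\le\Lambda+O(\varepsilon\psi^*),\qquad\sum_t\lambda_t\xi_t\le3\varepsilon\psi^* .$$
Sum (10) with $a=a_t'$ over the regular rounds to obtain
$$\Gamma-\Lambda\ge(1-O(\varepsilon))\psi^*-\Lambda .$$
So $\Gamma\ge(1-O(\varepsilon))\psi^*$, and (13) completes the proof. ∎

### A.6 Proof of Theorem 5.2

**Regret.** Step 1 gives $\sum_{\text{held-out}}g_t=O(d\ell)$. Each regular round is held out with probability at least $1/2$, so Lemma A.1 gives $\sum_tg_t\le C_1d\ell$ for a universal $C_1$. Since $\lambda_tc_t\le g_t$, we get $\sum_tc_t\le B$. Now apply (9).

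**The design.** Fix the realized pools, and let $S$ be the information of $\rho$ summed over the regular rounds only. Since $NmL^4\le\varepsilon D$, we have $S\succeq(1-\varepsilon)V^*$.

Average (10) over $a\sim\rho(\mathcal A_t)$ and sum over the regular rounds. Using $V_t\preceq V_{T+1}$ and (8),
$$e^{-\gamma}\operatorname{tr}(V_{T+1}^{-1}S)\le\sum_tg_t+\frac{C_1d\ell}B\cdot3B=O(d\ell).$$
Hence $V^*\preceq O(d\ell)V_{T+1}$, and so $\phi(V_{T+1})\le O(d\ell)\Phi(B)$. This argument is pathwise, so it holds for adaptive pools too. For oblivious pools, (11) finishes the proof.

**Adaptive pools.** Add to the good event the conclusion of Lemma A.3 for the set of all rounds. Let $v$ be the error of the corresponding maximum likelihood estimate. The argument of Step 2 gives $\|v\|_{H_{T+1}}\le1$. Summing over held-out rounds instead of pilot rounds, it also gives $\|v\|^2_{V_{T+1}}\le9\beta_T$. Therefore
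$$\|v\|_\Sigma^2\le\phi(V_{T+1})\,\|v\|_{V_{T+1}}^2\le O(d^2\ell^2)\,\Phi(B).$$
Taking expectations completes the proof. ∎
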